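# Posterior Tracking to Second Order for Pure Exploration in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior tracking, the fixed-confidence rule that samples an instance from the posterior and pulls an arm from that instance's oracle allocation. Ariu and Komiyama (2026) proved that, for Bernoulli best-arm identification, it stops after $(1+o(1))T^\star\log(1/\delta)$ pulls on average without forced exploration. We ask what the $o(1)$ hides. For best-arm identification in any regular one-parameter exponential family, we prove that the expected stopping time equals
$$T^\star\log(1/\delta)+(\kappa+o(1))\sqrt{\log(1/\delta)},$$
and we find the limit law of the stopping time. The constant $\kappa$ is explicit and is positive exactly when there are at least three arms. It equals the constant of a sampler that is given the true oracle allocation. The upper bound $T^\star\log(1/\delta)+O(\sqrt{\log(1/\delta)})$ extends to every finite-answer problem with bounded alternatives, even when oracle allocations are non-unique or have zero entries. First-order optimality needs no boundedness condition and also holds for nonparametric rewards in $[0,1]$.

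## 1 Introduction

In fixed-confidence pure exploration, a learner pulls arms until it can answer a question about their means with error probability at most $\delta$. Best-arm identification (BAI) is the standard example. Write $L=\log(1/\delta)$. Building on Chernoff (1959), Garivier and Kaufmann (2016) showed that about $T^\star L$ pulls are necessary, where $T^\star$ is the characteristic time of the instance. They attained this rate with the help of forced exploration.

Ariu and Komiyama (2026) showed that posterior tracking attains the same rate for Bernoulli BAI with no forcing after initialization. Their theorem gives no rate of convergence. They leave other reward models, other identification tasks, and non-asymptotic bounds open. This leads to our question:

*How many pulls beyond $T^\star L$ does posterior tracking need, and on which problems?*

### 1.1 Contributions

We give three answers, in increasing order of precision.

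First, posterior tracking is asymptotically optimal for every finite-answer problem about the means, at every instance with $T^\star<\infty$ (Theorem 2). Rewards may come from a regular one-parameter exponential family or be arbitrary on $[0,1]$. No initial pulls are needed.

Second, for exponential families with bounded alternatives, the excess over $T^\star L$ is at most $c(1+\sqrt L)$ at every confidence level (Theorem 3). To our knowledge, the smallest published remainder for general problems, for any algorithm, is the $O(\sqrt{L\log L})$ of Degenne et al. (2019).

Third, for BAI the excess is exactly $(\kappa+o(1))\sqrt L$ (Theorem 4 and Corollary 1). The same expansion holds when arms are drawn from the true oracle allocation. Thus learning the allocation costs only $o(\sqrt L)$ pulls in expectation.

Our proof does not use the long-gap argument of Ariu and Komiyama. In a general problem some arms need no samples, so we do not try to show that all arms are explored. Instead, we compare each posterior draw with the average allocation of the draws that land near the truth. The loss in this comparison can be charged to actual pulls, at prices with a finite expected sum.

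### 1.2 Related work

The closest work is Ariu and Komiyama (2026), whose algorithm we analyze. Tabata et al. (2023) introduced posterior tracking for classification bandits. Top-two methods (Russo, 2020) also explore through the posterior. They are optimal for several Gaussian problems (Qin and You, 2025). For bounded rewards, Jourdan et al. (2022) prove optimality given a fixed share of pulls for the leader, and Nguyen and Dam (2026) give finite-confidence bounds of that type for Bernoulli arms.

For general finite-answer problems, Degenne and Koolen (2019) establish first-order optimality using forced exploration. Degenne and Serré (2026) determine the first-order constant in very general models. The remainder proved for Track-and-Stop by Poiani et al. (2025) has order $L^{3/4}$, up to logarithmic factors. Degenne et al. (2019) obtain $O(\sqrt{L\log L})$ using optimism, when the means lie in a compact cube. Theorem 3 covers that class.

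Several of our tools have earlier sources. Charging errors to pulls through inverse posterior probabilities is due to Agrawal and Goyal (2013), and products of such terms appear in Wang and Chen (2018). Square-root corrections given by Gaussian maxima occur in non-adaptive multihypothesis testing (Dragalin et al., 2000). Gaussian limits for allocations randomized toward an estimated target appear in Hu and Zhang (2004).

Sections 2 and 3 define the problem and the algorithm, and Section 4 states the results. Section 5 analyzes exploration, and Section 6 passes to stopping times. The appendices complete the proofs.

## 2 Setting

There are $K\ge2$ arms. Arm $i$ has a reward law $\nu_i$ in a metric space $\mathcal X$, with mean $\mu_i$ in an open interval $\mathcal I$. We consider two models.

**(E) Exponential family.** The laws are nondegenerate with densities $e^{\eta x-\psi(\eta)}$, and the natural parameter set is open. We identify a law with its mean, so $\mathcal X=\mathcal I$ and $\nu=\mu$. Let $\eta(y)$ and $V(y)$ be the natural parameter and the variance at mean $y$. The KL divergence is $d(x,y)=\psi^*(x)-\eta(y)x+\psi(\eta(y))$, where $\psi^*$ is the convex conjugate. This formula also covers empirical means $x$ on the boundary of $\mathcal I$. For $y,z\in\mathcal I$,
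$$d(x,y)=d(x,z)+d(z,y)+(x-z)(\eta(z)-\eta(y)).\tag{1}$$

**(N) Nonparametric rewards.** Here $\mathcal X$ is the set of laws on $[0,1]$ with the Wasserstein-1 distance, and $\mathcal I=(0,1)$. Let $d(x,y)$ be the infimum of $\mathrm{KL}(x,x')$ over laws $x'$ with mean $y$. The duality theorem of Honda and Takemura (2010) gives
$$d(x,y)=\max_{v\in[0,1]}\int\log\varphi_{v,y}(s)\,x(ds),\qquad \varphi_{v,y}(s)=v\frac sy+(1-v)\frac{1-s}{1-y}.\tag{2}$$

A problem consists of an arbitrary set $\mathcal M\subseteq\mathcal I^K$ containing $\mu$, and a non-constant map $a^\star$ from $\mathcal M$ to a finite set of answers. In BAI, $\mathcal M$ consists of the vectors with a unique largest coordinate, and $a^\star$ returns its index.

The $n$-th pull of arm $i$ returns the entry $X_{i,n}$ of a table of independent rewards. Let $\hat\nu_{i,n}$ be the average of the first $n$ entries in (E), and their empirical law in (N). Let $I_t$ be the arm pulled in round $t$, let $N(t)$ be the vector of pull counts, and put $\hat\nu_i(t)=\hat\nu_{i,N_i(t)}$. The value of $\hat\nu_{i,0}$ is immaterial. In (E) we also write $\hat\mu$ for $\hat\nu$.

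The norm $|\cdot|$ is the $\ell_1$ norm. The letters $c,c'$ denote positive constants that may change between occurrences. They never depend on $\delta$ or on time.

### 2.1 Posterior and oracle quantities

The arms have independent priors $\pi_i$, whatever the set $\mathcal M$.

- In (E), $\pi_i$ is any probability measure with support $\mathcal I$ such that $\int d(x,y)\pi_i(dx)<\infty$ for all $y\in\mathcal I$. Integrability is automatic for Bernoulli arms.
- In (N), $\pi_i$ is a Dirichlet process (Ferguson, 1973) whose base measure has support $[0,1]$.

Let $\Pi_{i,n}$ be the posterior given $X_{i,1},\dots,X_{i,n}$.

For an answer $a$, let $\mathrm{Alt}_a=\{\lambda\in\mathcal M:a^\star(\lambda)\ne a\}$. With $\Delta_K$ the probability simplex and $w\in\mathbb R_+^K$, define
$$F_a(x,w)=\inf_{\lambda\in\mathrm{Alt}_a}\sum_iw_id(x_i,\lambda_i),\qquad F=\max_aF_a,\qquad C^\star(x)=\max_{w\in\Delta_K}F(x,w).$$

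Each $F_a(x,\cdot)$ is concave, nondecreasing, positively homogeneous, and upper semicontinuous. It is also lower semicontinuous, because $w^n\to w$ implies $w^n\ge(1-s)w$ eventually, for each $s\in(0,1)$. Each $F(\cdot,w)$ is Borel, since $d$ is continuous (Lemma 3). The measurable maximum theorem therefore provides a Borel map $W$ into $\Delta_K$ with $F(x,W(x))=C^\star(x)$. Fix any such map.

Put $f=F(\nu,\cdot)$, $w^\star=W(\nu)$, and $C^\star=C^\star(\nu)$. We assume $C^\star>0$ and set $T^\star=1/C^\star$. Since $\mu\in\mathrm{Alt}_a$ for every wrong answer, $f=F_{a^\star(\mu)}(\nu,\cdot)$. In particular, $f$ is concave and superadditive.

The standard change-of-measure bound states that, for $\delta<1/2$, a $\delta$-correct algorithm needs at least $T^\star\mathrm{kl}(\delta,1-\delta)$ pulls on average (Garivier and Kaufmann, 2016; Agrawal et al., 2020). Here $\mathrm{kl}$ is the Bernoulli divergence.

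## 3 Algorithm

**Algorithm 1: Posterior tracking with GLR stopping**

For $t=1,2,\dots$:

1. Draw $\theta_t\sim\bigotimes_i\Pi_{i,N_i(t-1)}$ and set $w_t=W(\theta_t)$.
2. Pull $I_t\sim\mathrm{Cat}(w_t)$.
3. Compute $\Gamma(t)=F(\hat\nu(t),N(t))$.
4. If $\Gamma(t)\ge\beta(t,\delta)$, stop at $\tau_\delta=t$ and return an answer $\hat a$ maximizing $F_a(\hat\nu(t),N(t))$.

### 3.1 Sampling rule

The sampling rule does not involve $\delta$, and in the analysis we let it run forever. For Bernoulli BAI with Beta priors, it is the rule of Ariu and Komiyama without their $K$ initial pulls. Our proofs also cover their version, since these pulls change each sum over rounds by a bounded amount.

### 3.2 Stopping threshold

The sample-complexity results hold for every threshold satisfying
$$|\beta(t,\delta)-L|\le c\log(2+L+t).\tag{3}$$
This includes the threshold of Ariu and Komiyama, because the calibration function of Kaufmann and Koolen (2021) is $x+O(\log(2+x))$. One choice that satisfies (3) and is valid in both models is
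$$\beta(t,\delta)=b+1+K\log\big(e^2(t+1)(1+b)\big),\qquad b=L+(K+1)\log(t+1).\tag{4}$$

## 4 Main Results

### 4.1 Guarantees for the stopping time

**Theorem 1 ($\delta$-correctness).** *In either model, with threshold (4), $\mathbb P(\tau_\delta<\infty,\ \hat a\ne a^\star(\mu))\le\delta$.*

**Theorem 2 (Asymptotic optimality).** *In either model, $\mathbb E\tau_\delta<\infty$ for all $\delta\in(0,1)$, and*
$$\limsup_{\delta\to0}\frac{\mathbb E\tau_\delta}{L}\le T^\star.$$

The finer results use the following assumption.

**Assumption S.** The model is (E), and each $\pi_i$ has a continuous positive density near $\mu_i$. The alternatives are *bounded*: for some compact interval $\mathcal K\subset\mathcal I$ and all $w$, the infimum defining $F_{a^\star(\mu)}(\mu,w)$ is unchanged when $\lambda$ is restricted to $\mathcal K^K$.

Boundedness holds whenever $\mathcal M$ lies in a compact cube. It also holds for unstructured BAI, top-$m$ identification, and thresholding. In these problems, a nearly optimal alternative either moves two means to about a common point between them, or moves one mean just across the threshold.

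**Theorem 3 (Square-root remainder).** *Under Assumption S, there is a constant $c$ such that, for all $\delta\in(0,1)$,*
$$\mathbb E\tau_\delta\le T^\star L+c\,(1+\sqrt L).$$

Call the instance *regular* if two conditions hold:

- $w^\star$ has positive entries, and $W$ is $C^2$ near $\mu$.
- Near $(\mu,w^\star)$, $F=\min_jg_j$ for finitely many $C^2$ functions $g_j$, each satisfying $g_j(x,W(x))=C^\star(x)$ near $\mu$.

For a regular instance, put $D=\mathrm{diag}(w^\star)$ and
$$v_j=\nabla_wg_j(\mu,w^\star),\qquad u_j=D^{-1}\nabla_xg_j(\mu,w^\star),\qquad \bar u=D^{-1}\nabla C^\star(\mu).$$
Take independent Gaussian vectors
$$G\sim\mathcal N(0,D-w^\star w^{\star\top}),\qquad H,H'\sim\mathcal N\big(0,\mathrm{diag}(w_i^\star V(\mu_i))\big),$$
and define
$$Y_j=\langle v_j,G\rangle+\langle u_j,H\rangle,\qquad \kappa=(T^\star)^{3/2}\,\mathbb E\max_jY_j.$$

**Theorem 4 (Exact second-order term).** *Under Assumption S, at a regular instance, as $\delta\to0$,*
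$$\mathbb E\tau_\delta=T^\star L+\kappa\sqrt L+o(\sqrt L),\tag{5}$$
*and*
$$\frac{\tau_\delta-T^\star L}{(T^\star)^{3/2}\sqrt L}\ \Longrightarrow\ \max_jY_j+\langle\bar u,H'-H\rangle.$$
*Expansion (5), with the same $\kappa$, also holds if the arms are instead drawn independently from $w^\star$.*

**Corollary 1 (Best-arm identification).** *Consider BAI in model (E), with priors as in Assumption S and best arm $1$. Every such instance is regular, including those with tied suboptimal arms, so (5) holds. For $j\ge2$, let*
$$m_j=\frac{w_1^\star\mu_1+w_j^\star\mu_j}{w_1^\star+w_j^\star}.$$
*Then $v_{j,i}=d(\mu_i,m_j)$ and $u_{j,i}=\eta(\mu_i)-\eta(m_j)$ for $i\in\{1,j\}$, and all other entries vanish. Moreover, $\kappa=0$ if $K=2$, and $\kappa>0$ if $K\ge3$.*

Thus the order $\sqrt L$ in Theorem 3 cannot be improved for Algorithm 1.

### 4.2 From posterior odds to sufficient exploration

For an open ball $B_i\subseteq\mathcal X$ centered at $\nu_i$, define
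$$h_i(x)=(1+d(x,\mu_i))\mathbf 1\{x\notin B_i\},\qquad O_{i,n}=\frac{\int h_i\,d\Pi_{i,n}}{\Pi_{i,n}(B_i)}.$$
Let $\ell_i$ be the last $n\ge1$ with $\hat\nu_{i,n}\notin B_i$, or $0$ if there is none.

**Proposition 1 (Summable posterior odds).** *For every such ball, $\Omega_i:=\sum_{n\ge0}\mathbb EO_{i,n}$ and $\mathbb E\ell_i$ are finite.*

Below, $\sigma\ge1$ denotes a bounded stopping time of the observed history. Constants do not depend on $\sigma$.

**Proposition 2 (Nearly optimal counts).** *For every $\varepsilon>0$, there are a constant $c$ and a nonnegative nondecreasing process $R$ such that, for all $t$ and $\sigma$,*
$$f(N(t))\ge(C^\star-5\varepsilon)t-R(t),\qquad \mathbb ER(\sigma)\le c\sqrt{\mathbb E\sigma}.$$

**Proposition 3 (Linear exploration).** *Suppose $W$ is continuous at $\nu$ and $\rho=\min_iw_i^\star/4>0$. There is an integrable random time $t_0\ge1$ such that $\min_iN_i(t)\ge\rho t$ for all $t\ge t_0$.*

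Proposition 1 concerns one arm at a time and is proved in Appendix B. We prove the other two next.

## 5 Exploration by Posterior Draws

Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on the entire reward table and on $(\theta_s,I_s)_{s<t}$. Under $\mathbb P_t$, the draw $\theta_t$ still has the product law specified in Algorithm 1. Define
$$p_t=\mathbb E_tw_t,\qquad \xi_t=C^\star-f(p_t)\ge0,\qquad Q(t)=N(t)-\sum_{s\le t}p_s.$$
The vector $p_t$ is the conditional law of $I_t$, and it is determined by the observed past. Hence $Q$ is a martingale, and Doob's inequality gives
$$\mathbb E\max_{t\le\sigma}|Q(t)|\le2\sqrt{K\,\mathbb E\sigma}.\tag{6}$$

### 5.1 Charging posterior errors to pulls

The first lemma is deterministic and is proved in Appendix A.2.

**Lemma 1 (Perturbation bounds).** *For every $\varepsilon>0$, there are a constant $M$ and balls $B_i$ with compact closure such that, for all $x$ and all $w,w'\in\mathbb R_+^K$,*
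$$\begin{aligned}
\text{(a)}\quad&F(x,w)\ge f(w)-\varepsilon|w|-M\textstyle\sum_iw_i\mathbf 1\{x_i\notin B_i\},\\
\text{(b)}\quad&F(x,w)\le f(w)+\varepsilon|w|+M\textstyle\sum_iw_ih_i(x_i),\\
\text{(c)}\quad&f(w')\ge f(w)-\varepsilon|w|-M|w-w'|.
\end{aligned}$$

For any choice of balls, write
$$B=\prod_iB_i,\qquad O_i(t)=O_{i,N_i(t-1)},\qquad \Omega=\sum_i\Omega_i\prod_{j\ne i}(1+\Omega_j).$$

**Lemma 2 (Finite total charge).**
$$\mathbb E\sum_{t\ge1}\sum_ip_{t,i}O_i(t)\le\Omega,\qquad 
\mathbb E\sum_{t\ge1}\sum_ip_{t,i}\frac{\mathbb P_t(\theta_{t,i}\notin B_i)}{\mathbb P_t(\theta_t\in B)}\le\Omega.$$

*Proof.* Let $\Sigma_i=\sum_nO_{i,n}$. These variables are independent functions of the reward table, and $1/\Pi_{j,n}(B_j)\le1+\Sigma_j$ for all $n$. Each summand in either sum is therefore at most
$$p_{t,i}\,O_i(t)\prod_{j\ne i}(1+\Sigma_j).$$
Inside the expectation we may replace $p_{t,i}$ by $\mathbf 1\{I_t=i\}$. Each value of $N_i(t-1)$ occurs in at most one round with $I_t=i$. The sum over $t$ is then at most $\Sigma_i\prod_{j\ne i}(1+\Sigma_j)$, and independence finishes the proof. ∎

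### 5.2 Nearly optimal counts

*Proof of Proposition 2.* Take $M$ and the balls from Lemma 1. For $x\in B$, parts (b) and (a) give
$$f(W(x))\ge F(x,W(x))-\varepsilon\ge F(x,w^\star)-\varepsilon\ge C^\star-2\varepsilon.$$
Define the comparison allocation $\bar w_t=\mathbb E_t[w_t\mid\theta_t\in B]$. By concavity of $f$ and nonnegativity of $w_t$,
$$f(\bar w_t)\ge C^\star-2\varepsilon,\qquad \bar w_{t,i}\le\frac{p_{t,i}}{\mathbb P_t(\theta_t\in B)}.$$
The oracle satisfies $F(\theta_t,w_t)\ge F(\theta_t,\bar w_t)$. Applying (b) on the left and (a) on the right yields
$$C^\star-f(w_t)-4\varepsilon\le M\sum_i\bar w_{t,i}\mathbf 1\{\theta_{t,i}\notin B_i\}+M\sum_iw_{t,i}h_i(\theta_{t,i}).$$

The left side is at most $C^\star$. Since $\min(C^\star,z)\le\sqrt{C^\star z}$, the last term may be replaced by $\sum_i\sqrt{C^\star Mw_{t,i}h_i(\theta_{t,i})}$. Now apply $\mathbb E_t$, concavity, and Cauchy–Schwarz:
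$$(\xi_t-4\varepsilon)_+\le M\sum_ip_{t,i}\frac{\mathbb P_t(\theta_{t,i}\notin B_i)}{\mathbb P_t(\theta_t\in B)}+\sqrt{C^\star M}\sum_i\sqrt{p_{t,i}O_i(t)}.$$
By Lemma 2, the first term has expected total at most $M\Omega$. The same lemma and Cauchy–Schwarz give
$$\mathbb E\sum_{t\le\sigma}\sum_i\sqrt{p_{t,i}O_i(t)}\le\sqrt{K\Omega\,\mathbb E\sigma}.\tag{7}$$

Set
$$R(t)=\sum_{s\le t}(\xi_s-4\varepsilon)_++M\max_{s\le t}|Q(s)|.$$
The bound on $\mathbb ER(\sigma)$ follows from (6) and (7). Finally, part (c) and superadditivity give
$$f(N(t))\ge\sum_{s\le t}f(p_s)-\varepsilon t-M|Q(t)|\ge(C^\star-5\varepsilon)t-R(t).\qquad∎$$

### 5.3 Linear exploration

*Proof of Proposition 3.* Choose balls such that $W_i\ge2\rho$ on $B$ for every $i$. Then $p_{t,i}\ge2\rho\,\mathbb P_t(\theta_t\in B)$. Let $Z=\sum_t\mathbb P_t(\theta_t\notin B)$. A union bound and Lemma 2 give $\mathbb EZ\le\Omega/(2\rho)$. Also,
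$$N_i(t)\ge2\rho(t-Z)-|Q(t)|.$$
This is at least $\rho t$ when $t\ge4Z$ and $|Q(t)|\le\rho t/2$. By Azuma's inequality, the last time at which the second condition fails is integrable. ∎

## 6 From Exploration to the Stopping Time

### 6.1 Correctness

*Proof of Theorem 1.* In both models,
$$\mathbb P\big(n\,d(\hat\nu_{i,n},\mu_i)\ge z\big)\le e(n+1)e^{-z}.\tag{8}$$
In (E), Chernoff's bound gives the stronger estimate $2e^{-z}$.

In (N), we use the mixture argument of Cover (1991). The variable $\int_0^1\prod_{k\le n}\varphi_{v,\mu_i}(X_{i,k})\,dv$ has mean one. Let $v^*$ maximize the product. On the interval $(nv^*+[0,1])/(n+1)$, the product is at least $1/e$ times its maximum. Formula (2) and Markov's inequality give (8).

Fix a count vector $n$ with $|n|=t$. By (8) and independence, $\sum_in_id(\hat\nu_{i,n_i},\mu_i)$ is stochastically dominated by $K\log(e(t+1))$ plus a sum of $K$ independent standard exponentials. Apply Chernoff's bound with parameter $b/(1+b)$, using $b\ge\log(1+b)$. The sum reaches (4) with probability at most $e^{-b}=\delta(t+1)^{-K-1}$.

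There are at most $(t+1)^{K-1}$ such count vectors, so the union over all $t\ge1$ has probability at most $\delta$. A wrong recommendation has $\mu\in\mathrm{Alt}_{\hat a}$, and therefore implies this union. ∎

### 6.2 First-order sample complexity

*Proof of Theorem 2.* Fix $\varepsilon<C^\star/6$. Lemma 1(a) and Proposition 2 give
$$\Gamma(t)\ge(C^\star-6\varepsilon)t-R(t)-M\sum_i\ell_i.$$
Let $\sigma=\tau_\delta\wedge n$. Since $\Gamma(0)=0$ and the algorithm has not stopped before $\sigma$,
$$\Gamma(\sigma-1)\le L+c\log(2+L+\sigma).\tag{9}$$
Taking expectations gives
$$(C^\star-6\varepsilon)\,\mathbb E\sigma\le L+c\big(1+\sqrt L+\sqrt{\mathbb E\sigma}\big).$$
Solving this inequality and letting $n\to\infty$, we obtain $\mathbb E\tau_\delta\le L/(C^\star-6\varepsilon)+c'(1+\sqrt L)$. Divide by $L$, let $\delta\to0$, and then let $\varepsilon\to0$. ∎

### 6.3 Second-order sample complexity

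The constant $c'$ above depends on $\varepsilon$, so Theorem 3 needs a further idea. There are only finitely many subsets of arms. Once the counts are within a fixed gap of optimality, the arms sampled at a linear rate must therefore support an *exactly* optimal allocation. Comparing with that allocation removes $\varepsilon$. Appendix C gives the proof.

For Theorem 4, the counts fluctuate through the random choice of arms and through accumulated estimation error. The statistic $\Gamma$ is a minimum of terms that agree to first order, so their centered fluctuations produce a delay of order $\sqrt L$. Appendix D proves the limit law and the uniform integrability needed to take expectations.

## 7 Limitations

Theorem 4 describes posterior tracking and is not a lower bound for all algorithms. The constant in Theorem 3 is not explicit. It involves $\Omega$, which can be exponential in $K$, so the improvement over Degenne et al. (2019) concerns the dependence on $\delta$. In model (N) we prove only first-order optimality. Throughout, each instance has one correct answer and the oracle allocation is computed exactly.

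## 8 Conclusion

Posterior tracking is asymptotically optimal for general finite-answer problems, with a remainder of order at most $\sqrt{\log(1/\delta)}$ under Assumption S. For BAI, its expected stopping time agrees to second order with that of sampling from the true oracle allocation. The exact second-order term at irregular instances, and for nonparametric rewards, is left open.

## A Technical preliminaries

### A.1 The divergence

**Lemma 3.** *In both models:*

1. *$d$ is finite and continuous on $\mathcal X\times\mathcal I$.*
2. *$d(x,\cdot)$ is nonincreasing to the left of the mean of $x$ and nondecreasing to its right.*
3. *$d(\nu_i,y)\to\infty$ as $y$ approaches either end of $\mathcal I$.*
4. *For each $y\in\mathcal I$, there is $c_y$ with $d(x,y)\le c_y(1+d(x,\mu_i))$ for all $x$.*

*Proof.* In (E), continuity is clear. The derivative of $d(x,y)$ in $\eta(y)$ is $y-x$, which gives item 2. It also gives item 3 at an infinite endpoint of the natural parameter set. At a finite endpoint, $\psi\to\infty$ by Fatou's lemma, since that set is open. Convexity of $d(\cdot,\mu_i)$ gives $|x-\mu_i|\le c(1+d(x,\mu_i))$, and item 4 follows from (1).

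In (N), restricting $v$ to $[s,1-s]$ in (2) loses at most $-\log(1-2s)$, because $\varphi_{s+(1-2s)v,y}\ge(1-2s)\varphi_{v,y}$. The restricted maximum is continuous in $(x,y)$, so $d$ is a uniform limit of continuous functions. Item 2 follows from convexity in $y$. Item 3 follows from the data-processing bound $d(\nu_i,y)\ge\mathrm{kl}(\mu_i,y)$. Item 4 follows from compactness of $\mathcal X$. ∎

### A.2 Proof of Lemma 1

*Part (c).* By uniform continuity, choose $s\in(0,1)$ such that $f(w')\ge f(w)-\varepsilon/2$ whenever $w\in\Delta_K$ and $|w-w'|\le s$. Put $M_0=C^\star/s$. Since $f\ge0$, and $f\le C^\star$ on $\Delta_K$, homogeneity gives
$$f(w')\ge f(w)-\tfrac\varepsilon2|w|-M_0|w-w'|\qquad\text{for all }w,w'.$$

*Part (a).* Given $\lambda\in\mathrm{Alt}_{a^\star(\mu)}$, obtain $w'$ from $w$ by setting to zero the coordinates with $d(\nu_i,\lambda_i)>M_0$. Then
$$\sum_iw_i\min\{d(\nu_i,\lambda_i),M_0\}\ge M_0|w-w'|+f(w')\ge f(w)-\tfrac\varepsilon2|w|.\tag{10}$$
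Choose $y_-<\mu_i<y_+$ with $d(\nu_i,y_\pm)\ge M_0$. If $B_i$ is small, every $x\in B_i$ has its mean in $[y_-,y_+]$ and satisfies $d(x,y)\ge d(\nu_i,y)-\varepsilon/2$ on that interval. By monotonicity,
$$d(x,y)\ge\min\{d(\nu_i,y),M_0\}-\varepsilon/2\qquad(x\in B_i,\ y\in\mathcal I).$$
For $x\notin B_i$, including boundary empirical means, use $d\ge0$. Combining these bounds with (10) proves (a) for any $M\ge M_0$.

*Part (b).* For each answer $a$, the sets
$$\Big\{w\in\Delta_K:\sum_iw_id(\nu_i,\lambda_i)<F_a(\nu,w)+\varepsilon\Big\},\qquad\lambda\in\mathrm{Alt}_a,$$
form an open cover of $\Delta_K$. Take finite subcovers. By Lemma 3, after shrinking the balls and enlarging $M$, each selected $\lambda$ satisfies
$$d(x_i,\lambda_i)\le d(\nu_i,\lambda_i)+\varepsilon+Mh_i(x_i)$$
for all $i$ and $x_i$. Since $F_a(\nu,\cdot)\le f$, part (b) follows. ∎

### A.3 Lipschitz bounds

In model (E), write $z_i(x)=\min\{|x-\mu_i|,1\}$.

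**Lemma 4.** *Under Assumption S, there is a constant $M'$ such that $f$ is $M'$-Lipschitz and*
$$-M'\sum_iw_iz_i(x_i)\le F(x,w)-f(w)\le\sum_iw_i\big(M'|x_i-\mu_i|+d(x_i,\mu_i)\big).$$
*The bounds also apply when $x$ is a vector of empirical means.*

*Proof.* By boundedness, $f$ is an infimum of linear functions with coefficients in some interval $[0,M_0]$. Hence it is $M_0$-Lipschitz, and (10) holds with $\varepsilon=0$.

Choose $y_\pm$ as in Appendix A.2. By (1), $d(x,y)\ge d(\mu_i,y)-c|x-\mu_i|$ for $y\in[y_-,y_+]$. Use monotonicity when $x$ is near $\mu_i$, and $d\ge0$ otherwise. For large $M'$ this gives
$$d(x,y)\ge\min\{d(\mu_i,y),M_0\}-M'z_i(x)\qquad\text{for all }x,y,$$
and the lower bound follows from (10).

For the upper bound, apply (1) to $\lambda\in\mathcal K^K$ for the correct answer. For a wrong answer, take $\lambda=\mu$. ∎

### A.4 Local posterior estimates

**Lemma 5.** *Under Assumption S, fix a sufficiently small $r>0$ and let $B_i=(\mu_i-r,\mu_i+r)$. Uniformly over values $x=\hat\mu_{i,n}$ with $|x-\mu_i|\le r/2$,*
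$$\Pi_{i,n}(B_i^c)\le ce^{-c'n},\qquad\int_{B_i}(y-x)^4\,\Pi_{i,n}(dy)\le\frac c{n^2},\qquad\int_{B_i}(y-x)\,\Pi_{i,n}(dy)=o(n^{-1/2}).$$
*Moreover, $\zeta_{i,m}:=\sup_{n\ge m}\big(\int z_i^4\,d\Pi_{i,n}\big)^{1/4}$ satisfies $\mathbb E\zeta_{i,m}^4\le c/(m+1)^2$.*

*Proof.* The posterior is proportional to $e^{-nd(x,y)}\pi_i(dy)$. On $\overline{B_i}$, the prior density is bounded above and away from zero, and $d(x,y)$ is comparable to $(x-y)^2$. Outside $B_i$, monotonicity bounds $d(x,y)$ away from zero. The normalizing constant is thus at least $c/\sqrt n$, and the first two bounds follow.

For the third, substitute $y=x+s/\sqrt n$ and write $\pi_i(\cdot)$ for the density. The unnormalized integral is
$$\frac1n\int s\,e^{-nd(x,x+s/\sqrt n)}\,\pi_i(x+s/\sqrt n)\,\mathbf 1\{x+s/\sqrt n\in B_i\}\,ds.$$
The integrand is dominated by $c|s|e^{-c's^2}$. For each $s$ it converges, uniformly in $x$, to $s\,e^{-s^2/(2V(x))}\pi_i(x)$. This limit is odd in $s$, so the displayed quantity is $o(1/n)$.

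Since $z_i\le1$, these estimates imply, for every value of $\hat\mu_{i,n}$,
$$\int z_i^4\,d\Pi_{i,n}\le c\big(|\hat\mu_{i,n}-\mu_i|^4+n^{-2}\big).$$
Sample means form a reverse martingale, so Doob's $L^4$ inequality gives the last claim. ∎

## B Proof of Proposition 1

We omit the arm index. Chernoff's bound in (E), and the Dvoretzky–Kiefer–Wolfowitz inequality in (N), give $\mathbb P(\hat\nu_n\notin B)\le ce^{-c'n}$. Hence $\mathbb E\ell<\infty$. We now show that $\mathbb EO_n\le ce^{-c'n}$.

**Model (E).** Use natural parameters, shifted so that the true parameter is $0$ and $\psi(0)=0$. Choose $r>0$ such that $B$ contains the parameters in $[-r,r]$. Let $\mathcal L_n(\eta)$ be the likelihood ratio of $\eta$ against $0$, and put $\mathcal J=[r/4,r/2]$. By Cauchy–Schwarz,
$$\Big(\int_B\mathcal L_n\,d\pi\Big)^{-1}\le\pi(\mathcal J)^{-2}\int_{\mathcal J}\mathcal L_n^{-1}\,d\pi.$$
For $\eta>r$ and $\eta'\in\mathcal J$,
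$$\mathbb E\frac{\mathcal L_n(\eta)}{\mathcal L_n(\eta')}=\exp\big(n[\psi(\eta-\eta')-\psi(\eta)+\psi(\eta')]\big).$$
Since $\psi'$ is strictly increasing, the bracket equals
$$-\int_0^{\eta'}[\psi'(s+\eta-\eta')-\psi'(s)]\,ds\le-\int_0^{r/4}[\psi'(s+r/2)-\psi'(s)]\,ds=:-c'<0.$$
By Tonelli's theorem, the parameters $\eta>r$ contribute at most $\pi(\mathcal J)^{-2}e^{-c'n}\int h\,d\pi$ to $\mathbb EO_n$. The parameters $\eta<-r$ are treated symmetrically.

**Model (N).** Here $h$ is bounded. Partition $[0,1]$ into $q$ equal intervals, and let $p$ and $\hat p$ be the true and empirical cell probabilities. For large $q$ and small $r\in(0,1)$, the ball $B$ contains every law whose cell vector lies in $\mathcal U=\{y\in\Delta_q:|y-p|\le r\}$. It suffices to bound the posterior odds of $\mathcal U^c$ against $\mathcal U$.

The cell vector has a Dirichlet prior $\varpi$ with full support on $\Delta_q$. Its posterior is proportional to $e^{-n\mathrm{KL}(\hat p,y)}\varpi(dy)$. Put $s=r/4$, fix $u\in(0,s]$, and define
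$$\mathcal U_0=(1-u)\big((1-s)p+s\hat p\big)+u\Delta_q\ \subseteq\ \mathcal U.$$
This set contains a ball of the simplex whose radius does not depend on $\hat p$. Compactness gives $\varpi(\mathcal U_0)\ge c_u>0$ uniformly in $\hat p$. On $\mathcal U_0$, convexity gives
$$\mathrm{KL}(\hat p,y)\le(1-s)\,\mathrm{KL}(\hat p,p)-\log(1-u).$$

There are at most $(n+1)^q$ values of $\hat p$, each of probability at most $e^{-n\mathrm{KL}(\hat p,p)}$. The expected odds are therefore at most
$$c_u^{-1}(n+1)^q(1-u)^{-n}\exp\Big(-n\inf_{\hat p,\ y\notin\mathcal U}\big[s\,\mathrm{KL}(\hat p,p)+\mathrm{KL}(\hat p,y)\big]\Big).$$
By Pinsker's inequality and the triangle inequality, the infimum is at least $sr^2/4$. Choosing $u$ with $-\log(1-u)<sr^2/8$ completes the proof. ∎

## C Proof of Theorem 3

Let $S_i(t)=N_i(t)(\hat\mu_i(t)-\mu_i)$. The vector $S$ is a martingale for the observed history, and its increments have uniformly bounded conditional fourth moments. Take $\sigma=\tau_\delta\wedge n_0$ for an arbitrary integer $n_0\ge1$.

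**Step 1: stopped sums.** Suppose $Z_n\ge0$ and $\mathbb EZ_n^4\le c/(n+1)^2$. Then, for $1\le q<2$,
$$\mathbb E\sum_{0\le n<\sigma}Z_n^q\le c'(\mathbb E\sigma)^{1-q/2}.\tag{11}$$
To see this, put $m=\lceil\mathbb E\sigma\rceil$. For $n<m$, use $\mathbb EZ_n^q\le c(n+1)^{-q/2}$. For $n\ge m$, use $Z_n^q\le m^{-q/2}+m^{2-q/2}Z_n^4$. Sum the first term over $n<\sigma$ and the second over all $n\ge m$.

**Step 2: well-sampled arms support an optimal allocation.** For a set $\mathcal S$ of arms, let $C_{\mathcal S}$ be the maximum of $f$ over allocations supported on $\mathcal S$, with $C_\emptyset=0$. Define
$$\gamma=\min\{C^\star-C_{\mathcal S}:C_{\mathcal S}<C^\star\}>0,\qquad\rho'=\frac\gamma{2KM'}.$$
Apply Proposition 2 with $\varepsilon=\gamma/20$. Call $t$ *good* if $R(t)<\gamma t/4$. At a good time, $f(N(t)/t)>C^\star-\gamma/2$.

Let $\mathcal S_t=\{i:N_i(t)\ge\rho't\}$. By Lemma 4, setting the other coordinates of $N(t)/t$ to zero reduces $f$ by at most $\gamma/2$. Thus $C_{\mathcal S_t}>C^\star-\gamma$ at a good time, which forces $C_{\mathcal S_t}=C^\star$.

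Since $R$ is nondecreasing, at most $1+4R(\sigma)/\gamma$ of the times $0\le t<\sigma$ fail to be good.

**Step 3: cumulative loss.** Let $w^\circ$ be an optimal allocation for $\mu$, chosen with support in $\mathcal S_{t-1}$ when $t-1$ is good. For the balls used in Proposition 2,
$$M'|x-\mu_i|+d(x,\mu_i)\le c\,(z_i(x)+h_i(x)).$$
Apply Lemma 4 to both sides of $F(\theta_t,w_t)\ge F(\theta_t,w^\circ)$:
$$C^\star-f(w_t)\le c\sum_i\big[w_i^\circ z_i(\theta_{t,i})+w_{t,i}z_i(\theta_{t,i})+w_{t,i}h_i(\theta_{t,i})\big].$$
As in Section 5.2, we may replace the last term by its square root after changing $c$. Taking $\mathbb E_t$ and using Hölder's inequality gives
$$\xi_t\le c\sum_i\Big[w_i^\circ\zeta_{i,N_i(t-1)}+p_{t,i}^{3/4}\zeta_{i,N_i(t-1)}+\sqrt{p_{t,i}O_i(t)}\Big].$$

We sum the three terms over $t\le\sigma$. The first is at most $\zeta_{i,\lceil\rho'(t-1)\rceil}$ when $t-1$ is good, and at most $1$ otherwise. By Lemma 5, (11) with $q=1$, and Step 2, its expected sum is at most $c\sqrt{\mathbb E\sigma}$.

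For the second, use Hölder's inequality and then replace $p_{t,i}$ by $\mathbf 1\{I_t=i\}$, as in Lemma 2:
$$\mathbb E\sum_{t\le\sigma}p_{t,i}^{3/4}\zeta_{i,N_i(t-1)}\le(\mathbb E\sigma)^{1/4}\Big(\mathbb E\sum_{n<\sigma}\zeta_{i,n}^{4/3}\Big)^{3/4}\le c\sqrt{\mathbb E\sigma}.$$
The last inequality is (11) with $q=4/3$. The third term is bounded by (7). Hence
$$\mathbb E\sum_{t\le\sigma}\xi_t\le c\sqrt{\mathbb E\sigma}.$$

**Step 4: stopping.** Lemma 4 and superadditivity give
$$\Gamma(t)\ge C^\star t-\sum_{s\le t}\xi_s-M'|Q(t)|-M'|S(t)|.$$
Doob's inequality gives $\mathbb E\max_{t\le\sigma}|S(t)|\le c\sqrt{\mathbb E\sigma}$. Evaluating at $t=\sigma-1$ and using (6) and (9), we obtain
$$C^\star\mathbb E\sigma\le L+c\big(1+\sqrt L+\sqrt{\mathbb E\sigma}\big).$$
Therefore $\mathbb E\sigma\le T^\star L+c'(1+\sqrt L)$. Let $n_0\to\infty$. ∎

## D Proofs of the second-order expansions

### D.1 Proof of Theorem 4

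Write $\tau=\tau_\delta$ and $T=T^\star L$, and assume $T\ge1$. Let $J$ be the Jacobian of $W$ at $\mu$. Differentiating $g_j(x,W(x))=C^\star(x)$ gives
$$D^{-1}J^\top v_j=\bar u-u_j.\tag{12}$$

**Step 1: selection probabilities.** Choose $r$ as in Lemma 5, small enough that $W$ is $C^2$ on a neighborhood of $\overline B$. Put $e(t)=\hat\mu(t)-\mu$. By Propositions 1 and 3, there is an integrable $t_0\ge1$ such that, for all $t\ge t_0$ and all $i$,
$$N_i(t)\ge\rho t,\qquad|e_i(t)|\le r/2.$$

Let $\tilde\theta_i=(\theta_i-\mu_i)\mathbf 1\{\theta_i\in B_i\}$. Taylor's theorem and boundedness of $W$ give, for all $\theta$,
$$W(\theta)=w^\star+J\tilde\theta+O\big(|\tilde\theta|^2+\mathbf 1\{\theta\notin B\}\big).$$
Integrating and using Lemma 5, we obtain for $t\ge t_0$
$$p_{t+1}=w^\star+Je(t)+O(|e(t)|^2)+o(t^{-1/2}),\tag{13}$$
with deterministic bounds on the error terms. For these $t$, also $|e(t)|\le|S(t)|/(\rho t)$. The strong law now shows that, almost surely, $e(t)\to0$, $p_t\to w^\star$, and $N(t)/t\to w^\star$.

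**Step 2: uniform integrability.** Define the nondecreasing process
$$U(t)=\sqrt t+\max_{s\le t}\big(|Q(s)|+|S(s)|\big)+\sum_{s=1}^t\frac{|S(s)|}s+\sum_i\max_{n\le t}n\,d(\hat\mu_{i,n},\mu_i).$$
Burkholder's and Minkowski's inequalities bound the $L^4$ norms of the two middle terms by $c\sqrt t$. By (8) and a union bound, the last term has $L^4$ norm at most $c\log(2t)$. Thus $\|U(t)\|_4\le c\sqrt t$.

Summing (13) gives $|N(t)-tw^\star|\le c(t_0+U(t))$ for every $t$. Lemma 4 then gives
$$|\Gamma(t)-C^\star t|\le c\,(t_0+U(t)).\tag{14}$$
Set
$$Z_T=1+\sup_{t\ge1}\frac{U(t)}{T^{-1/4}(t\vee T)^{3/4}}.$$
The range $t\le T$ contributes $O(1)$ to its $L^4$ norm. The range $2^kT<t\le2^{k+1}T$ contributes $O(2^{-k/4})$. Hence $\sup_T\|Z_T\|_4<\infty$.

The stopping rule and (3) give
$$\Gamma(\tau)\ge L-c\log(2+L+\tau),\qquad\Gamma(\tau-1)\le L+c\log(2+L+\tau).\tag{15}$$
Together with (14), these imply
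$$|\tau-T|\le ct_0+cZ_T\big(T^{1/2}+T^{-1/4}|\tau-T|^{3/4}\big).$$
Young's inequality yields
$$\frac{|\tau-T|}{\sqrt T}\le c\Big(\frac{t_0}{\sqrt T}+Z_T+\frac{Z_T^4}{T^{3/2}}\Big).$$
The first and third terms tend to zero in $L^1$, and the second is bounded in $L^4$. So $(\tau-T)/\sqrt T$ is uniformly integrable along every sequence $\delta\to0$. It also follows that $\tau/T\to1$ in probability and that $U(\tau)/\sqrt T$ is tight.

**Step 3: expansion of the statistic.** Put $\bar S(t)=\sum_{s=1}^tS(s)/s$. Almost surely, $e(t)=D^{-1}S(t)/t+o(|S(t)|/t)$. Summing (13) therefore gives
$$N(t)-tw^\star=Q(t)+JD^{-1}\bar S(t)+o(U(t))\qquad\text{a.s.}$$
For large $t$, regularity gives $\Gamma(t)=t\min_jg_j(\hat\mu(t),N(t)/t)$. Expand each $g_j$ to first order and use (12). Almost surely,
$$\Gamma(t)-C^\star t=\langle\bar u,S(t)\rangle+\min_j\big\{\langle v_j,Q(t)\rangle+\langle\bar u-u_j,\bar S(t)-S(t)\rangle\big\}+o(U(t)).\tag{16}$$
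By Step 2, the error is $o_{\mathbb P}(\sqrt T)$ at both $t=\tau$ and $t=\tau-1$.

**Step 4: Gaussian limit.** Given the observed past, the increments of $Q$ and $S$ have covariances $\mathrm{diag}(p_t)-p_tp_t^\top$ and $\mathrm{diag}(p_{t,i}V(\mu_i))$, and zero cross-covariance.

We use the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). If the increments of a martingale have bounded fourth moments, and their conditional covariances converge almost surely to a constant matrix, then its diffusive rescaling converges to Brownian motion with that covariance. Hence
$$T^{-1/2}(Q,S)(\lfloor T\,\cdot\rfloor)\Longrightarrow(\mathsf B^Q,\mathsf B^S)\quad\text{on }[0,2],$$
where $\mathsf B^Q$ and $\mathsf B^S$ are independent Brownian motions with the covariances of $G$ and $H$.

Jointly, $T^{-1/2}\bar S(\lfloor T\,\cdot\rfloor)$ converges to $\int_0^\cdot\mathsf B^S(s)\,ds/s$. Indeed, for $a>0$, the terms with index at most $aT$ contribute $O(\sqrt a)$ in $L^1$. The continuous mapping theorem applies to the remaining terms, and we let $a\to0$.

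The limit paths are continuous and $\tau/T\to1$. So the rescaled processes at $\tau$ and at $\tau-1$ converge jointly to their limits at time $1$. Moreover,
$$\int_0^1\frac{\mathsf B^S(s)}s\,ds-\mathsf B^S(1)=\int_0^1\Big(\log\frac1s-1\Big)\,d\mathsf B^S(s).$$
The function $\log(1/s)-1$ has integral $0$ on $(0,1)$, and its square has integral $1$. This vector is therefore an independent copy of $\mathsf B^S(1)$. Call it $H$, and set $G=-\mathsf B^Q(1)$ and $H'=-\mathsf B^S(1)$.

Combining (15) and (16) gives
$$\frac{C^\star(\tau-T)}{\sqrt T}\Longrightarrow\max_jY_j+\langle\bar u,H'-H\rangle.$$
This is the stated limit law. Uniform integrability gives (5).

**Step 5: sampling from $w^\star$.** For this rule, $N(t)-tw^\star=Q(t)$. Bound (14) follows directly from Lemma 4 with $t_0=1$, so the rest of Step 2 applies. Expansion (16) becomes
$$\Gamma(t)-C^\star t=\min_j\{\langle v_j,Q(t)\rangle+\langle u_j,S(t)\rangle\}+o(U(t)).$$
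The argument of Step 4 gives the limit $\max_jY_j$, which has the same mean as before. ∎

### D.2 Proof of Corollary 1

Let $x$ have unique best arm $1$. For $j\ge2$, define
$$g_j(x,w)=w_1d(x_1,m_j)+w_jd(x_j,m_j),\qquad m_j=\frac{w_1x_1+w_jx_j}{w_1+w_j}.$$
Garivier and Kaufmann (2016, Lemmas 3–4 and Theorem 5) show that $F=\min_jg_j$. They also show that the oracle allocation is unique, has positive entries, and is characterized by
$$g_2=\dots=g_K,\qquad\sum_{j\ge2}\frac{d(x_1,m_j)}{d(x_j,m_j)}=1.\tag{17}$$

It remains to check smoothness. Put $r_j=w_j/w_1$. The derivative of $g_j/w_1$ in $r_j$ is $d(x_j,m_j)>0$. So the equation $g_j/w_1=y$ locally defines a smooth function $r_j(x,y)$ with positive derivative in $y$.

Next, $m_j$ has negative derivative in $r_j$, and $d(x_1,m)/d(x_j,m)$ has negative derivative in $m\in(x_j,x_1)$. The sum in (17) thus has positive derivative in $y$. By the implicit function theorem, $y$ is smooth in $x$, and hence so is $W$. The instance is regular.

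Since $m_j$ minimizes $w_1d(x_1,m)+w_jd(x_j,m)$, we may hold it fixed when differentiating $g_j$. Together with $\partial_xd(x,m)=\eta(x)-\eta(m)$, this gives the formulas for $u_j$ and $v_j$.

If $K=2$, the maximum defining $\kappa$ contains a single centered variable, so $\kappa=0$. If $K\ge3$, then $u_2\ne u_3$, so $Y_2-Y_3$ has positive variance. Therefore
$$\mathbb E\max_jY_j\ge\tfrac12\,\mathbb E|Y_2-Y_3|>0.\qquad∎$$
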